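\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{indentfirst,amsmath,amsthm,amssymb,enumitem,float,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\title{A short convergence proof for a proximal algorithm for squared L1 over L2 regularized sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the proximal algorithm of Zhang, Chen, Li and Zhou for a class of fractional programs that includes squared $L_1/L_2$ regularized sparse recovery. Their main theorem states that the iterates converge to a critical point if the initial level set is compact and a certain potential function has the KL property. We give a short, self-contained proof under the same hypotheses. We evaluate the potential before its ratio parameter is updated, where the proximal step itself supplies a small subgradient. A single telescoping inequality then shows that the square roots of the objective decreases are summable. The proof allows the numerator to vanish, and it also applies to the ordinary line search on the objective.
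\end{abstract}

\section{Introduction}

In compressive sensing, a sparse vector $x\in\mathbb{R}^n$ is to be recovered from a noisy observation $b\in\mathbb{R}^m$ of $Ax$, where $A\in\mathbb{R}^{m\times n}$. The ratio $\|x\|_1^2/\|x\|_2^2$ is scale invariant and never exceeds the number of nonzero entries of $x$. Zhang, Chen, Li and Zhou \cite{ZCLZ} use it as the regularizer in the model
\begin{equation}\label{eq:model}
\min_{x\in\mathcal{X}\setminus\{0\}}\left\{\lambda\frac{\|x\|_1^2}{\|x\|_2^2}+q(Ax-b)\right\},
\end{equation}
where $\lambda>0$, $\mathcal{X}$ is a closed hyperrectangle containing $0$, and $q=q_1-q_2$ with $q_1$ smooth and $q_2$ convex. They single out three losses.
\begin{itemize}[itemsep=0pt]
\item Gaussian noise: $q_1(y)=\frac12\|y\|_2^2$ and $q_2=0$.
\item Cauchy noise: $q_1(y)=\sum_i\log(1+\gamma^{-2}y_i^2)$ with $\gamma>0$, and $q_2=0$.
\item At most $r$ outliers: $q_1(y)=\frac12\|y\|_2^2$ and $q_2(y)=\frac12\max_{|I|\le r}\sum_{i\in I}y_i^2$.
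\end{itemize}

Their algorithm treats the more general objective $F=f^2/g+h_1-h_2$ on a closed convex set. It computes $x^{k+1}$ from $x^k$, a subgradient $z^k\in\partial h_2(x^k)$ and the ratio $c_k=f(x^k)/g(x^k)$. Their main result \cite[Theorem 5.1]{ZCLZ} is that the whole sequence converges to a critical point when the initial level set is compact and a potential $H(x,z,c)$ is a Kurdyka--\L{}ojasiewicz (KL) function.

The only earlier proof known to us is the original one. It follows the scheme of \cite{ABS,BST}, as does the related work \cite{ZZL}. It shows that $H$ decreases along the points $(x^{k+1},z^k,c_{k+1})$, bounds $\partial H$ at these points, and invokes an abstract convergence theorem \cite[Proposition 2.7]{LSZZ}. Since the proximal step is taken with $c_k$, its optimality condition has to be rescaled by $c_{k+1}/c_k$. This requires calculus rules for limiting subdifferentials and four error estimates. Three of these divide by the minimum of $f/g$ on the level set, which is positive for \eqref{eq:model} but can be zero under the general hypotheses.

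In this paper, we prove the same theorem (Theorem \ref{thm:main} below) by working at the points $(x^{k+1},z^k,c_k)$. This simplifies the argument in two ways. First, the optimality condition of the proximal step gives a subgradient of $H$ as it stands. Nothing is rescaled, and we need neither a lower bound nor a Lipschitz constant for $f/g$. Second, we use no descent of $H$ from one such point to the next, and no abstract convergence theorem. It suffices that $H(x^{k+1},z^k,c_k)$ differs from $F(x^k)$ by at most a multiple of $F(x^k)-F(x^{k+1})$. Adding a square root to the desingularizing function absorbs this difference. The resulting inequality telescopes directly, without the usual recursion between consecutive step lengths. As a by-product, the strengthened line search of \cite{ZCLZ} may be replaced by the ordinary one.

Several ingredients come from earlier work. The potential $H$ and the completion of the square that makes the line search terminate are from \cite{ZCLZ}. The use of a conjugate in such potentials goes back to \cite{BB,LPT}. Our finite covering argument is the one in \cite[Lemma 6]{BST}, and one-step telescoping is classical for smooth descent methods \cite{AMA}. Bonettini et al.\ \cite{BLPPR} apply the KL inequality at an auxiliary point and return to the objective values by concavity. The square root is in the spirit of the results of Li and Pong \cite{LP} on KL exponents under quadratic perturbations. Errors proportional to the decrease are also allowed in the recent, much broader framework of Xu, Li and Pong \cite{XLP} for weakly convex potentials. Our proof of Theorem \ref{thm:main} assumes none of these results.

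Section \ref{sec:pre} lists the textbook facts that we use. Section \ref{sec:alg} recalls the algorithm and proves its well-definedness and subsequential convergence. Section \ref{sec:seq} proves the main theorem and applies it to \eqref{eq:model}.

\section{Notation and preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, and $\iota_C$ for the function equal to $0$ on $C$ and $+\infty$ elsewhere. Let $\varphi$ be a proper function and $p\in\dom\varphi$. The Fr\'echet subdifferential $\widehat\partial\varphi(p)$ consists of all $\xi$ with
\[
\varphi(p')\ge\varphi(p)+\langle\xi,p'-p\rangle+o(\|p'-p\|)\quad\text{as }p'\to p.
\]
The limiting subdifferential $\partial\varphi(p)\supseteq\widehat\partial\varphi(p)$ consists of all limits of $\xi^j\in\widehat\partial\varphi(p^j)$ with $p^j\to p$ and $\varphi(p^j)\to\varphi(p)$. For convex $\varphi$, both equal the usual subdifferential. If $\psi$ is convex and $s$ is differentiable at $p$, the definition gives
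\begin{equation}\label{eq:sum}
\partial\psi(p)+\nabla s(p)\subseteq\widehat\partial(\psi+s)(p).
\end{equation}

The following facts are standard; see \cite{RW}. A convex function $h:\mathbb{R}^n\to\mathbb{R}$ is Lipschitz on bounded sets. Its subdifferential has nonempty values and a closed graph, and is bounded on bounded sets. Its conjugate $h^\star(z):=\sup_x\{\langle x,z\rangle-h(x)\}$ satisfies $h(x)+h^\star(z)\ge\langle x,z\rangle$. When $z\in\partial h(x)$, equality holds and $x\in\partial h^\star(z)$. For a proper closed convex $\psi$ and $\alpha>0$, the minimizer $y=\prox_{\alpha\psi}(v)$ of $\alpha\psi+\frac12\|\cdot-v\|^2$ exists, is unique, and satisfies $(v-y)/\alpha\in\partial\psi(y)$. Finally, if $\nabla s$ is $\ell$-Lipschitz on the segment $[x,y]$, then
\begin{equation}\label{eq:taylor}
s(y)\le s(x)+\langle\nabla s(x),y-x\rangle+\tfrac{\ell}{2}\|y-x\|^2 .
\end{equation}

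\section{The proximal algorithm for solving \eqref{eq:model}}\label{sec:alg}

We work throughout in the general setting of \cite[Section 4]{ZCLZ}.

\begin{assumption}\label{ass:data}
The functions $f:\mathbb{R}^n\to[0,+\infty)$ and $h_2:\mathbb{R}^n\to\mathbb{R}$ are convex. The functions $g:\mathbb{R}^n\to[0,+\infty)$ and $h_1:\mathbb{R}^n\to\mathbb{R}$ have locally Lipschitz gradients. The set $C\subseteq\mathbb{R}^n$ is closed and convex, and it meets $\Omega:=\{x:g(x)\ne0\}$.
\end{assumption}

The problem is to minimize
\[
F(x):=\begin{cases}\dfrac{f^2(x)}{g(x)}+h_1(x)-h_2(x),& x\in C\cap\Omega,\\[2mm] +\infty,&\text{otherwise.}\end{cases}
\]
Model \eqref{eq:model} corresponds to $f=\sqrt\lambda\|\cdot\|_1$, $g=\|\cdot\|^2$, $h_i(x)=q_i(Ax-b)$ and $C=\mathcal{X}$.

\subsection{Critical points and the algorithm}

\begin{definition}[{\cite[Definition 4.1]{ZCLZ}}]
A point $x^\star\in C\cap\Omega$ is a critical point of $F$ if, with $c_\star=f(x^\star)/g(x^\star)$,
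\[
0\in\partial(2c_\star f+\iota_C)(x^\star)-c_\star^2\nabla g(x^\star)+\nabla h_1(x^\star)-\partial h_2(x^\star).
\]
\end{definition}

The potential function is defined on $\mathbb{R}^n\times\mathbb{R}^n\times\mathbb{R}$ by
\[
H(x,z,c):=2cf(x)+\iota_C(x)-c^2g(x)+h_1(x)+h_2^\star(z)-\langle x,z\rangle .
\]
It is proper and closed. For $x\in C\cap\Omega$, completing the square gives
\begin{equation}\label{eq:id}
H(x,z,c)=F(x)+\big[h_2(x)+h_2^\star(z)-\langle x,z\rangle\big]-\frac{(f(x)-cg(x))^2}{g(x)},
\end{equation}
where the bracket is nonnegative and vanishes if $z\in\partial h_2(x)$.

\begin{algorithm}[H]
\caption{The proximal algorithm of \cite{ZCLZ}}\label{alg}
\begin{description}[itemsep=2pt]
\item[Step 0.] Fix $x^0\in\dom F$, $0<\underline\alpha<\overline\alpha$, $\sigma>0$ and $\rho\in(0,1)$. Let $k=0$.
\item[Step 1.] Let $c_k=f(x^k)/g(x^k)$. Pick any $z^k\in\partial h_2(x^k)$ and any $\alpha\in[\underline\alpha,\overline\alpha]$.
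\item[Step 2.] Let $y=\prox_{2\alpha c_kf+\iota_C}\big(x^k-\alpha(\nabla h_1(x^k)-c_k^2\nabla g(x^k)-z^k)\big)$. Accept $y$ if
\begin{equation}\label{eq:test}
y\in\Omega\quad\text{and}\quad H\big(y,z^k,f(y)/g(y)\big)+\tfrac\sigma2\|y-x^k\|^2\le F(x^k).
\end{equation}
Otherwise replace $\alpha$ by $\rho\alpha$ and repeat Step 2.
\item[Step 3.] Let $x^{k+1}=y$ and $\alpha_k=\alpha$. Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

\subsection{The well-definedness of Algorithm \ref{alg}}

The hypothesis on the initial point is that of \cite[Assumption 4.2]{ZCLZ}.

\begin{assumption}\label{ass:level}
The set $\mathcal{X}_0:=\{x:F(x)\le F(x^0)\}$ is compact.
\end{assumption}

Step 2 is an ordinary proximal gradient step on $H(\cdot,z^k,c_k)$. The next lemma estimates this step with the last two arguments of $H$ left unchanged.

\begin{lemma}\label{lem:step}
Under Assumption \ref{ass:level}, there is $L\ge1$ with the following property. Let $x\in\mathcal{X}_0$, $z\in\partial h_2(x)$, $c=f(x)/g(x)$ and $\alpha\in(0,\overline\alpha]$, and put
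\[
y=\prox_{2\alpha cf+\iota_C}\big(x-\alpha(\nabla h_1(x)-c^2\nabla g(x)-z)\big),\qquad d=\|y-x\|.
\]
Then
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $d\le L\alpha$ and $|f(y)-cg(y)|\le Ld$;
\item $H(y,z,c)\le F(x)-(1/\alpha-L)d^2$;
\item $\dist(0,\widehat\partial H(y,z,c))\le(1/\alpha+L)d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H(\cdot,z,c)=\psi+s$, where $\psi:=2cf+\iota_C$ is convex because $c\ge0$, and $s:=h_1-c^2g-\langle\cdot,z\rangle+h_2^\star(z)$. Then $y=\prox_{\alpha\psi}(x-\alpha\nabla s(x))$, so $y\in C$ and
\begin{equation}\label{eq:opt}
w:=(x-y)/\alpha-\nabla s(x)\in\partial\psi(y).
\end{equation}
The subgradient inequality for $w$, evaluated at $x$, reads
\begin{equation}\label{eq:sub}
\psi(y)+\langle\nabla s(x),y-x\rangle+d^2/\alpha\le\psi(x).
\end{equation}
For $u\in\partial f(x)$ we have $\psi(x)-\psi(y)\le2c\|u\|d$, and so $d\le\alpha(2c\|u\|+\|\nabla s(x)\|)\le M\alpha$. Here $M$ is independent of $x$, $z$ and $\alpha$, because $\mathcal{X}_0$ is a compact subset of $\Omega$. Thus one closed ball contains all the points $x$ and $y$ in question. Since $c$ is bounded, $\nabla s$ and $f-cg$ have a Lipschitz constant $\ell$ on this ball that is also independent of $x$, $z$ and $\alpha$. Set $L:=\max\{M,3\ell+1\}$.

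Item (i) follows since $f-cg$ vanishes at $x$. Item (ii) follows by adding \eqref{eq:taylor} and \eqref{eq:sub}, since $H(x,z,c)=F(x)$ by \eqref{eq:id}. For Item (iii), write
\[
H(y',z',c')=\big[\psi(y')+h_2^\star(z')\big]+\big[2(c'-c)f(y')-(c')^2g(y')+h_1(y')-\langle y',z'\rangle\big].
\]
The first bracket is convex and has the subgradient $(w,x,0)$ at $(y,z,c)$. The second is differentiable at $(y,z,c)$, because $(c'-c)(f(y')-f(y))=o(|c'-c|)$ as $y'\to y$. Its gradient there is $(\nabla s(y),-y,2f(y)-2cg(y))$. By \eqref{eq:sum},
\[
\Big(\frac{x-y}{\alpha}+\nabla s(y)-\nabla s(x),\ x-y,\ 2\big(f(y)-cg(y)\big)\Big)\in\widehat\partial H(y,z,c),
\]
and this vector has norm at most $(1/\alpha+3\ell+1)d$.
\end{proof}

\begin{proposition}\label{prop:well}
Under Assumption \ref{ass:level}, Step 2 always terminates and $\inf_k\alpha_k>0$. Moreover, for all $k$ we have $x^k\in\mathcal{X}_0$ and
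\begin{equation}\label{eq:descent}
F(x^{k+1})+\tfrac\sigma2\|x^{k+1}-x^k\|^2\le F(x^k).
\end{equation}
\end{proposition}

\begin{proof}
Since $g$ is continuous and is positive on the compact set $\mathcal{X}_0$, there is $\mu>0$ such that $g(y)\ge\mu$ whenever $\dist(y,\mathcal{X}_0)\le\mu$. Put $\widehat\alpha:=(L+L^2/\mu+\sigma/2)^{-1}$. Suppose that $x^k\in\mathcal{X}_0$ and that a trial stepsize satisfies $\alpha\le\widehat\alpha$. Then $d:=\|y-x^k\|\le L\widehat\alpha\le\mu$, so $g(y)\ge\mu$. By \eqref{eq:id} and Lemma \ref{lem:step},
\begin{align*}
H\big(y,z^k,f(y)/g(y)\big)&=H(y,z^k,c_k)+\frac{(f(y)-c_kg(y))^2}{g(y)}\\
&\le F(x^k)-\Big(\frac1\alpha-L-\frac{L^2}{\mu}\Big)d^2\le F(x^k)-\frac\sigma2d^2 .
\end{align*}
Hence Step 2 terminates with $\alpha_k\ge\min\{\underline\alpha,\rho\widehat\alpha\}$. By \eqref{eq:id}, the test \eqref{eq:test} implies \eqref{eq:descent}. Thus $x^{k+1}\in\mathcal{X}_0$, and the result follows by induction.
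\end{proof}

\subsection{Subsequential convergence of Algorithm \ref{alg}}

Since $F$ is continuous on the compact set $\mathcal{X}_0$, the values $F(x^k)$ decrease to a finite limit $F_\infty$. Define
\[
p^k:=(x^{k+1},z^k,c_k),\qquad\delta_k:=\sqrt{F(x^k)-F(x^{k+1})}.
\]
The sequence $\{p^k\}$ is bounded, and $\delta_k\to0$. We measure all errors by $\delta_k$.

\begin{corollary}\label{cor:est}
Under Assumption \ref{ass:level}, there is $\kappa>0$ such that for all $k$,
\begin{equation}\label{eq:est}
\|x^{k+1}-x^k\|\le\kappa\delta_k,\qquad\dist(0,\widehat\partial H(p^k))\le\kappa\delta_k,\qquad|H(p^k)-F(x^k)|\le\kappa^2\delta_k^2 .
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:descent}, $d_k:=\|x^{k+1}-x^k\|\le\sqrt{2/\sigma}\,\delta_k$. The second bound then follows from Lemma \ref{lem:step}(iii) and $\inf_k\alpha_k>0$. The third follows from
\[
F(x^k)-\delta_k^2-L^2d_k^2/\mu\le H(p^k)\le F(x^k)+Ld_k^2 .
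\]
Here the left inequality comes from \eqref{eq:id}, Lemma \ref{lem:step}(i) and $g(x^{k+1})\ge\mu$, and the right one from Lemma \ref{lem:step}(ii).
\end{proof}

\begin{theorem}\label{thm:sub}
Under Assumption \ref{ass:level}, let $p^\star=(x^\star,z^\star,c_\star)$ be an accumulation point of $\{p^k\}$. Then $H(p^\star)=F_\infty$, $0\in\partial H(p^\star)$, and $x^\star$ is a critical point of $F$. In particular, every accumulation point of $\{x^k\}$ is critical.
\end{theorem}

\begin{proof}
Take limits along a subsequence on which $p^k\to p^\star$. By \eqref{eq:est}, also $x^k\to x^\star\in\mathcal{X}_0$. Hence $c_\star=f(x^\star)/g(x^\star)$ and $z^\star\in\partial h_2(x^\star)$, and \eqref{eq:id} gives $H(p^\star)=F(x^\star)=F_\infty$. Then $0\in\partial H(p^\star)$ by \eqref{eq:est} and the definition of $\partial H$.

The vectors $w^k\in\partial(2c_kf+\iota_C)(x^{k+1})$ given by \eqref{eq:opt} tend to $w^\star:=c_\star^2\nabla g(x^\star)-\nabla h_1(x^\star)+z^\star$, because $\inf_k\alpha_k>0$. Passing to the limit in
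\[
2c_kf(v)\ge2c_kf(x^{k+1})+\langle w^k,v-x^{k+1}\rangle\qquad(v\in C)
\]
gives $w^\star\in\partial(2c_\star f+\iota_C)(x^\star)$, so $x^\star$ is critical. The last assertion holds because $\{p^k\}$ is bounded.
\end{proof}

\section{Sequential convergence of Algorithm \ref{alg}}\label{sec:seq}

We recall the KL property and then deduce the main theorem from \eqref{eq:est}.

\subsection{KL property}

\begin{definition}[\cite{ABRS}]\label{def:KL}
A proper function $\varphi$ has the KL property at $p^\star\in\dom\partial\varphi$ if there are $a\in(0,+\infty]$, an open neighborhood $U$ of $p^\star$ and a continuous concave $\phi:[0,a)\to[0,+\infty)$ such that
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $\phi(0)=0$, and $\phi$ has a continuous positive derivative on $(0,a)$;
\item $\phi'(\varphi(p)-\varphi(p^\star))\dist(0,\partial\varphi(p))\ge1$ whenever $p\in U$ and $0<\varphi(p)-\varphi(p^\star)<a$.
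\end{enumerate}
It is a KL function if this holds at every point of $\dom\partial\varphi$.
\end{definition}

\subsection{Convergence of the whole sequence}

The following is \cite[Theorem 5.1]{ZCLZ}, with the finite length of the sequence made explicit.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data} and \ref{ass:level} hold, and let $H$ be a KL function. Then the iterates of Algorithm \ref{alg} satisfy $\sum_k\|x^{k+1}-x^k\|<+\infty$ and converge to a critical point of $F$.
\end{theorem}

\begin{proof}
By \eqref{eq:est} and Theorem \ref{thm:sub}, it suffices to show that $\sum_k\delta_k<+\infty$. Put
\[
t_k:=\tfrac12\big(F(x^k)-F_\infty\big),\qquad\text{so that}\qquad\delta_k^2=2(t_k-t_{k+1}).
\]
We may assume that every $t_k$ is positive, since otherwise $\delta_k$ is eventually zero.

The accumulation points of $\{p^k\}$ form a compact set. By Theorem \ref{thm:sub}, this set lies in $\dom\partial H$, and $H=F_\infty$ on it. Cover it by finitely many of the neighborhoods $U_i$ that Definition \ref{def:KL} assigns to its points, with functions $\phi_i$ on $[0,a_i)$. Let $a:=\min_ia_i$, and define the nonnegative concave function
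\[
\phi(t):=2\sqrt t+\sum_i\phi_i(t),\qquad0\le t<a .
\]
For all large $k$ we have $p^k\in\bigcup_iU_i$, $t_k<a$ and $H(p^k)-F_\infty<a$. We claim that for these $k$,
\begin{equation}\label{eq:key}
1\le\kappa\delta_k\,\phi'(t_k).
\end{equation}
If $t_k\le\kappa^2\delta_k^2$, this follows from $\phi'(t_k)\ge1/\sqrt{t_k}$. Otherwise, \eqref{eq:est} gives
\[
H(p^k)-F_\infty\ge2t_k-\kappa^2\delta_k^2>t_k>0.
\]
Choose $i$ with $p^k\in U_i$. The KL inequality, \eqref{eq:est} and the concavity of $\phi_i$ yield
\[
1\le\kappa\delta_k\,\phi_i'\big(H(p^k)-F_\infty\big)\le\kappa\delta_k\,\phi_i'(t_k)\le\kappa\delta_k\,\phi'(t_k),
\]
which proves \eqref{eq:key}. Multiplying \eqref{eq:key} by $\delta_k$ and using the concavity of $\phi$, we obtain
\[
\delta_k\le2\kappa\,\phi'(t_k)(t_k-t_{k+1})\le2\kappa\big(\phi(t_k)-\phi(t_{k+1})\big).
\]
The right side telescopes and $\phi\ge0$, so $\sum_k\delta_k<+\infty$.
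\end{proof}

We used only two properties of the test \eqref{eq:test}: it accepts every trial stepsize $\alpha\le\widehat\alpha$, and it implies \eqref{eq:descent}. The weaker test $F(y)+\frac\sigma2\|y-x^k\|^2\le F(x^k)$ has both properties. Theorem \ref{thm:main} therefore holds for that line search too, with the KL assumption still placed on $H$.

We close by recovering \cite[Theorem 5.2]{ZCLZ} on the three concrete models. To verify the KL assumption, we quote two results. The real field with exponentiation, $\mathbb{R}_{\exp}$, is o-minimal \cite{W}, and a proper closed function definable in an o-minimal structure is a KL function \cite{ABRS,BDLS}.

\begin{theorem}
Consider model \eqref{eq:model} with any of the three losses in the introduction. If $\mathcal{X}$ is bounded and $F(x^0)<\lambda+q(-b)$, then the iterates of Algorithm \ref{alg} converge to a critical point.
\end{theorem}

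\begin{proof}
Since $\|x\|_1\ge\|x\|$ and $q$ is continuous, there is $\varepsilon>0$ such that $F(x)\ge\lambda+q(Ax-b)>F(x^0)$ whenever $\|x\|<\varepsilon$. Thus $\mathcal{X}_0$ is a level set of a continuous function on the compact set $\{x\in\mathcal{X}:\|x\|\ge\varepsilon\}$, and is compact. The function $h_1$ is definable in $\mathbb{R}_{\exp}$. All other terms of $H$ are semialgebraic, because conjugation preserves semialgebraicity. Hence $H$ is a KL function, and Theorem \ref{thm:main} applies.
\end{proof}

\end{document}
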